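# Bit Complexity of Transfer in Multi-task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When reinforcement-learning tasks are drawn from $C$ Markov decision processes, experience from early tasks can make the sample complexity of later ones independent of the number of states. Known algorithms achieve this by carrying the learned models forward. We ask how much has to be carried. With $S$ states and $A$ actions, we prove a sharp threshold at $CS\log_2 A$ bits, the size of one deterministic policy per MDP. With any fixed fraction fewer bits, the per-task sample complexity of exploration is $\Omega(S)$. With any fixed fraction more, it is independent of $S$ and nearly linear in $C$. A further $O(\log C)$ bits per state and MDP give the rate $\tilde O(C/(\epsilon^2(1-\gamma)^3))$, which is optimal even when the complete models are kept. The upper bounds need no diameter or separation assumption.

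## 1 INTRODUCTION

An agent that learns across tasks must decide what to keep. Consider a tutoring system that has discovered a few types of student and is now to be deployed for new students of unknown type. It could take along a complete model of each type. Most of such a model, however, describes actions that nobody should take, and we would like to know how much can be left behind.

We study this question in the setting of Brunskill and Li [2013], where each task is one of $C$ Markov decision processes (MDPs) and its identity is hidden. Their algorithm learns the MDPs in a first phase. In a second phase it uses them to solve each task with a number of mistakes that has no explicit polynomial dependence on the numbers $S$ of states and $A$ of actions. The first phase passes up to $CS^2A$ counts to the second. The smallest message we can extract from other work with such a guarantee is the value of every model's optimal policy in every model, which is what the algorithm of Lattimore et al. [2013] consults. That is $C^2S$ numbers.

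In this paper, we determine how many bits are needed. For large $S$, fixed $\theta\in(0,1]$, accuracy $\epsilon$ and discount factor $\gamma$, the results are as follows.

| Bits per state and MDP | Per-task sample complexity | Theorem |
|---|---|---|
| $\beta\le\log_2A-O(1)$ | $\Omega\big(SA2^{-\beta}/(\epsilon^2(1-\gamma)^3)\big)$ | 2(b) |
| $\log_2A-\theta$ | $\Omega\big(\theta S/\log(A/\theta)\big)$ | 2(a) |
| $\log_2A+\theta$ | $\tilde O\big(C/(\theta\epsilon^2(1-\gamma)^4)\big)$ | 1(a) |
| $\log_2A+O(\log C)$ | $\tilde O\big(C/(\epsilon^2(1-\gamma)^3)\big)$ | 1(b) |

The threshold equals the size of the $C$ optimal policies, but sending arbitrary optimal policies does not work. Our shortest message instead contains the optimal policies of MDPs whose rewards have all received the same small perturbation, together with a short list of near-ties.

## 2 PRELIMINARIES

All MDPs share $S$ states, $A\ge2$ actions and a discount factor $\gamma\in(0,1)$. Rewards may be random and lie in $[0,1]$. A *library* is a $C$-tuple of MDPs, with $C\ge2$.

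We use the sample complexity of exploration [Kakade, 2003]. Let $\mathcal F_h$ record a task up to and including the choice of the action $a_h$ in state $s_h$, together with any coins tossed so far. Step $h$ is a *mistake* if
$$V^*(s_h)-\mathbb E\Big[\sum_{k\ge0}\gamma^kr_{h+k}\,\Big|\,\mathcal F_h\Big]>\epsilon .$$
Mistakes are counted along an infinite trajectory, so the upper bounds apply to tasks of any length.

A *$b$-bit transfer scheme* consists of an encoder, which maps each library to one of at most $2^b$ messages, and a learning algorithm for each message. Both may depend on $S,A,C,\gamma,\epsilon,\delta$. The scheme has *per-task sample complexity* $\zeta$ if, for every library, every MDP in it and every start state, the algorithm for that library's message makes at most $\zeta$ mistakes with probability at least $1-\delta$.

We normalize values by writing $v=(1-\gamma)V$, $q=(1-\gamma)Q$ and $\alpha=(1-\gamma)\epsilon$, and we assume $\alpha<1$. The *gap* of an action is $g(s,a)=v^*(s)-q^*(s,a)$. The *loss* of a stationary policy is $\ell^\pi(s)=v^*(s)-v^\pi(s)$. By telescoping, step $h$ is a mistake exactly when
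$$G_h:=\mathbb E\Big[\sum_{k\ge0}\gamma^kg(s_{h+k},a_{h+k})\,\Big|\,\mathcal F_h\Big]>\alpha. \tag{1}$$
Likewise, $\ell^\pi(s)$ is the expected discounted sum of gaps under $\pi$. Both quantities lie in $[0,1]$.

A learning phase produces only estimates of the library. Call two MDPs *$\nu$-close* if their mean rewards and transition laws satisfy $(1-\gamma)|r-r'|+\|P-P'\|_{\rm TV}\le(1-\gamma)\nu$ at every state–action pair. By the Bellman equations, their functions $v^\pi$, $v^*$ and $q^*$ then differ by at most $\nu$. Their gaps and losses therefore differ by at most $2\nu$.

For $\theta\in(0,1]$, put $f_\theta=\theta/(2\log_2(2eA/\theta))$. The number of subsets of size at most $f_\theta n$ in a set of size $nA$ is at most
$$(eA/f_\theta)^{f_\theta n}\le2^{\theta n}. \tag{2}$$
The notation $\tilde O$ hides polylogarithmic factors in $C$, $A$, $1/\theta$, $1/\alpha$, $1/(1-\gamma)$ and $1/\delta$. It never hides dependence on $S$.

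## 3 PAC-MDP TRANSFER WITH SHORT MESSAGES

An example, not used in the proofs, shows what optimal policies fail to convey. Let the states form a cycle, with two actions whose rewards are fair coins. Choose one action, and at each state independently with probability $\rho$ set its reward to zero. One of the two constant policies is optimal. During the first lap, an agent that knows only these policies faces a two-armed bandit with gap $\rho/2$. If $\rho$ is a small multiple of $S^{-1/2}$, it cannot tell which arm is better, and its expected number of mistakes is of order $\rho S$, which grows with $S$. The agent does not know which disagreements between the policies matter.

Our messages supply that information. Each describes a *guide*, which has a margin $\mu$, deterministic policies $\pi_1,\dots,\pi_C$, and a rule. Given a state $s$ and a nonempty set $J$ of candidate models, the rule either declares $s$ *calm* or returns a *dispute* $(i,j,k,\tau)$. Here $i$ and $j$ are distinct members of $J$, the index $k$ is arbitrary, and $\tau\in[0,\bar\tau]$ for a fixed $\bar\tau\le1$. In a dispute, model $i$ asserts that $\pi_k$ has loss at least $\tau+\mu$ at $s$, and model $j$ asserts that it has loss at most $\tau$.

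### 3.1 PHASE ONE

Phase one estimates the $C$ MDPs by any method and then applies one of two encoders.

**The perturbation encoder.** A *table* is a function $\xi$ from state–action pairs to $[0,1]$. Perturbing an MDP by $\xi$ replaces each reward $r$ at $(s,a)$ by
$$(1-\alpha/4)\,r+(\alpha/4)\,\xi(s,a).$$
Set
$$\mu=\frac{f_\theta\,\alpha(1-\gamma)}{32\ln(A+1)},\qquad\bar\tau=0 .$$
Perturb all $C$ models by the same table, and let $\pi_i$ be an optimal policy of perturbed model $i$. Call $(i,s,a)$ a *near-tie* if $a\ne\pi_i(s)$ and the gap of $a$ at $s$ in that model is less than $\mu$. The table is *good* if there are at most $f_\theta CS$ near-ties.

The message names a good table (see Section 3.3), the policies and the near-ties. The rule returns the dispute $(i,j,j,0)$ if there are $i,j\in J$ such that $\pi_j(s)\ne\pi_i(s)$ and $(i,s,\pi_j(s))$ is not a near-tie. Otherwise it declares $s$ calm.

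**The tree encoder.** Set
$$m=\lceil12\log_2^2C\rceil,\qquad\eta=\frac1{3\log_2C},\qquad\bar\tau=\frac\alpha{16},\qquad\mu=\frac{\bar\tau}m .$$
Let $\pi_i$ be an optimal policy of model $i$, with no perturbation. For a state $s$, write $x_i(k)$ for the loss of $\pi_k$ at $s$ in model $i$, so that $x_i(i)=0$. We replace these $C^2$ numbers by a binary tree whose nodes are sets of models, starting from the set of all models.

A node $U$ is a leaf if $x_i(k)\le\bar\tau$ for all $i,k\in U$. Otherwise, choose $k\in U$ with $\max_{i\in U}x_i(k)>\bar\tau$. Then choose $\tau\in\{0,\mu,\dots,(m-1)\mu\}$ so that the sets
$$U_-=\{i\in U:x_i(k)\le\tau\},\quad U_+=\{i\in U:x_i(k)>\tau+\mu\},\quad U_0=U\setminus(U_-\cup U_+)$$
satisfy
$$|U_0|\le\eta\min\{|U_-|,|U_+|\}. \tag{3}$$
The children of $U$ are $U_-\cup U_0$ and $U_0\cup U_+$.

The message contains the policies and, for each state, the shape of its tree, the pairs $(k,\tau)$ and the leaf sets. These determine all the other sets: a node is the union of its children, and $U_-$ and $U_+$ are the two differences of its children.

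The rule walks down from the root. If $J$ meets both $U_+$ and $U_-$, it returns $(i,j,k,\tau)$ with $i\in J\cap U_+$ and $j\in J\cap U_-$. Otherwise it moves to a child containing $J$. On reaching a leaf it declares $s$ calm.

### 3.2 PHASE TWO

Each new task is solved by Algorithm 1. With the perturbation encoder, the algorithm first applies the perturbation to every reward it observes.

The algorithm tests a dispute by a short rollout, which we call a *trial*. Each model has two tallies. The first measures how well its assertions have held up, and limits the number of trials. The second compares the policy it vouches for with one chosen by the bandit algorithm Exp3.P, and limits the total loss of the trials.

---

**Algorithm 1** Guided-RL

1. Set $B=36\ln(8C/\delta)/\mu$ and $\bar n=\lceil8C(B+5)/(3\mu)\rceil$. Set $J=\{1,\dots,C\}$ and $u_i=u_i'=0$ for all $i$. Start Exp3.P with $C$ arms, horizon $\bar n$ and confidence parameter $\delta/8$.
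2. While the current state is calm for $J$, follow $\pi_{\min J}$.
3. Let $(i,j,k,\tau)$ be the dispute. Draw an arm $c$ from Exp3.P, and draw $z$ uniformly from $\{1,2,3\}$.
4. Follow $\pi_i$, $\pi_k$ or $\pi_c$ according as $z=1,2$ or $3$. After each step, end the trial with probability $1-\gamma$.
5. Let $y_z$ be three times the last reward, and let the other two of $y_1,y_2,y_3$ be zero. Give Exp3.P the gain $y_3/3$.
6. Update the tallies:
$$\begin{aligned}u_i&\leftarrow u_i+y_1-y_2-\tau-5\mu/8,&u_i'&\leftarrow u_i'+y_1-y_3+\mu/4,\\u_j&\leftarrow u_j+y_2-y_1+\tau+\mu/4,&u_j'&\leftarrow u_j'+y_2-y_3+\tau+\mu/4.\end{aligned}$$
7. Remove from $J$ every model with a tally below $-B$. If $J$ is empty, follow $\pi_1$ forever. Otherwise return to line 2.

---

### 3.3 ADDITIONAL ALGORITHM DETAILS

A table has $SA$ real entries and is too long to send. We instead fix a list of tables in advance, independently of the library, and send an index. This device is due to Newman [1991].

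The perturbation encoder first rounds each model to a $\mu/32$-close one whose mean rewards and transition probabilities are multiples of $1/p$, where $p=\lceil64S/((1-\gamma)\mu)\rceil$. There are $n\le(p+1)^{CSA(S+1)}$ rounded libraries. Lemma 1 below shows that a random table is good for any one of them with probability at least $1/2$. By a union bound, some list of $\lfloor\log_2n\rfloor+1$ tables contains a good table for every rounded library. An index into this list costs $O(\log S)+\tilde O(1)$ bits.

The tree encoder needs no such list. It is deterministic and runs in polynomial time.

## 4 ANALYSIS

The analysis makes one assumption: the task is $\mu/32$-close to one of the models given to the encoder. This holds trivially when the encoder receives the library itself.

**Theorem 1** *Let $\delta\in(0,1)$ and $\theta\in(0,1]$.*

*(a) The perturbation encoder uses at most $CS(\log_2A+\theta)+O(\log S)+\tilde O(1)$ bits. With probability at least $1-\delta$, the number of mistakes of Algorithm 1 is then*
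$$\tilde O\Big(\frac{C}{\theta\,\epsilon^2(1-\gamma)^4}\Big).$$

*(b) The tree encoder uses at most $CS(\log_2A+O(\log C))$ bits. With probability at least $1-\delta$, the number of mistakes of Algorithm 1 is then*
$$\tilde O\Big(\frac{C}{\epsilon^2(1-\gamma)^3}\Big).$$

Up to logarithms, part (b) matches the lower bound of Lattimore et al. [2013] for an agent that knows all $C$ models exactly. Neither part involves the diameter or the model gap that appear in the per-task bound of Brunskill and Li [2013]. For $T$ tasks, replace $\delta$ by $\delta/T$ and sum.

We prove five lemmas. The first two control the length of the messages.

**Lemma 1** *Draw the entries of $\xi$ independently, with $\Pr(\xi(s,a)>x)=((A+1)^{1-x}-1)/A$ for $x\in[0,1]$. For any $C$ models, $\xi$ is good with probability at least $1/2$.*

Proof. Put $\lambda=\alpha(1-\gamma)/4$ and $w=\mu/\lambda$, so that $(A+1)^w=e^{f_\theta/8}$. Let $F(x)=\Pr(\xi(s,a)>x)$ for real $x$. The function $F+1/A$ is proportional to $(A+1)^{-x}$ on $[0,1]$ and is constant on either side. Hence, for every real $t$,
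$$F(t-w)-F(t)\le(e^{f_\theta/8}-1)\big(F(t)+1/A\big). \tag{4}$$

Fix a model $i$ and a pair $(s,a)$, and condition on all other entries of $\xi$. Let $v^-$ be the optimal value function of the perturbed model with action $a$ deleted at $s$. It does not depend on $\xi(s,a)$. The value of taking $a$ at $s$ and then receiving $v^-$ is affine in $\xi(s,a)$, with slope $\lambda$. Let $t_a$ be the real number at which this value equals $v^-(s)$.

If $\xi(s,a)\le t_a$, then $v^-$ solves the Bellman optimality equation of the full model, and the gap of $a$ is $\lambda(t_a-\xi(s,a))$. If $\xi(s,a)>t_a$, then $v^-$ does not solve that equation. No optimal policy can then avoid $a$ at $s$, so $a$ is the only optimal action there.

Thus $(i,s,a)$ can be a near-tie only if $t_a-w<\xi(s,a)\le t_a$. Moreover, the events $\{\xi(s,a)>t_a\}$ are disjoint for different $a$. Taking expectations in (4) and summing over $a$ bounds the expected number of near-ties at $(i,s)$ by $2(e^{f_\theta/8}-1)\le f_\theta/2$. Sum over $(i,s)$ and apply Markov's inequality. □

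**Lemma 2** *At every internal node some $\tau$ satisfies (3). The leaf sets of each tree have total size at most $2C$.*

Proof. Let $n=|U|$ and $l_t=|\{i\in U:x_i(k)\le t\mu\}|$ for $0\le t\le m$. By the choice of $k$, we have $1\le l_0\le l_m\le n-1$. In particular $U_-$ and $U_+$ are nonempty, so both children are smaller than $U$.

The odds $l_t/(n-l_t)$ lie in $[1/C,C]$. If (3) fails for $\tau=t\mu$, then $l_{t+1}>(1+\eta)l_t$ or $n-l_t>(1+\eta)(n-l_{t+1})$. In both cases the odds grow by a factor greater than $1+\eta$. This cannot happen $m$ times, since $(1+\eta)^m\ge e^{\eta m/2}\ge C^2$.

For the second claim, let $\rho=3\eta=1/\log_2C$, and let $n_-,n_0,n_+$ be the sizes of the three parts. By symmetry assume $n_-\le n_+$. Then $n_-+n_0\le2n/3$ and $n_-+n_0\le(1+\eta)n_-$. Since $(3/2)^\rho\ge1+\eta$,
$$(n_-+n_0)^{1+\rho}+(n_0+n_+)^{1+\rho}\le(1+\eta)n_-(2n/3)^\rho+(n_0+n_+)n^\rho\le n^{1+\rho}.$$
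So splitting a node does not increase the sum of $|U|^{1+\rho}$ over the current leaves. That sum starts at $C^{1+\rho}=2C$. □

The next lemma states all that the rest of the analysis uses about a guide. Write $\star$ for the index of a model close to the task, and $\ell^k$ for $\ell^{\pi_k}$. With the perturbation encoder, all values, gaps and losses in Lemmas 3–5, including $G_h$, refer to the perturbed task.

**Lemma 3** *Both guides have the following properties for every $J$ containing $\star$.*

1. *$\ell^\star(s)\le\mu/8$ for all $s$.*
2. *In a dispute $(i,j,k,\tau)$ at $s$, we have $\ell^k(s)\ge\tau+7\mu/8$ if $i=\star$, and $\ell^k(s)\le\tau+\mu/8$ if $j=\star$.*
3. *If $\pi_j$, with $j\in J$, is followed from any state for as long as the current state is calm, the expected discounted sum of its gaps is at most $\alpha/8$.*

Proof. After any rounding and perturbation, the task is $\mu/16$-close to model $\star$. Their gaps and losses differ by at most $\mu/8$. This gives property 1, because $\pi_\star$ is optimal in that model.

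For property 2, it suffices that each model's assertion is true in that model. For the tree guide this is the definition of $U_\pm$. For the perturbation guide, $\pi_j$ has loss zero in model $j$. Its loss at $s$ in model $i$ is at least the gap of $\pi_j(s)$, which is at least $\mu$.

For property 3 with the tree guide, the sum is zero unless the first state $s$ is calm. In that case $\star$ and $j$ share a leaf, so the sum is at most $\ell^j(s)\le\bar\tau+\mu/8\le\alpha/8$. With the perturbation guide, each action taken has gap at most $9\mu/8$. The sum is then at most $9\mu/(8(1-\gamma))\le\alpha/8$. □

Let $\Delta_t$ be the loss of the policy followed in trial $t$, evaluated at the state where that trial starts. Put $\iota=\ln(8C/(\mu\delta))$.

**Lemma 4** *There are at most $\bar n$ trials. With probability at least $1-5\delta/8$, model $\star$ is never removed and*
$$\sum_t\Delta_t\le R:=c_0\,C\iota\,(\mu+\bar\tau)/\mu^2,$$
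*where $c_0\ge 1$ is an absolute constant.*

Proof. An update lowers a tally by at most $5$, and removed models receive no updates. Hence every tally is always at least $-B-5$. Each trial lowers $\sum_iu_i$ by exactly $3\mu/8$. So there are at most $\bar n=O(C\iota/\mu^2)$ trials. We pad all sequences indexed by trials with zeros up to length $\bar n$.

The last reward of a trial that follows $\pi$ from $s$ has mean $v^\pi(s)$. Given the past and the arm $c$, the means of $y_1,y_2,y_3$ are therefore the values of $\pi_i,\pi_k,\pi_c$ at $s$.

By properties 1 and 2 and the nonnegativity of losses, each increment of $u_\star$ or $u'_\star$ has conditional mean at least $\mu/8$. It also lies in an interval of length $6$. By Hoeffding's lemma, $e^{-\mu u_\star/36}$ and $e^{-\mu u'_\star/36}$ are supermartingales. Ville's inequality shows that each of the two tallies ever falls below $-B$ with probability at most $\delta/8$.

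To analyze Exp3.P, imagine that in each trial a rollout of every policy is generated independently of the arm drawn. When $z=3$, the real rollout is that of the drawn arm. Define the gain of each arm as $\mathbf 1(z=3)$ times the last reward of its rollout. Given the past and $c$, the gain of $\star$ minus that of $c$ has mean $(\ell^c-\ell^\star)/3$. Lemma 6 in the appendix and Azuma's inequality give, with probability at least $1-2\delta/8$,
$$\sum_t\ell^{c_t}\le\bar n\mu/8+O\big(\sqrt{\bar nC\iota}\big). \tag{5}$$
Here and below, losses are evaluated at the start of trial $t$.

The bound $\sum_iu_i'\ge-C(B+5)$ implies
$$\sum_t(2y_3-y_1-y_2)\le C(B+5)+\bar n(\bar\tau+\mu/2).$$
The summand has conditional mean $\ell^{i_t}+\ell^{k_t}-2\ell^{c_t}$. By Azuma's inequality, with probability at least $1-\delta/8$ the sum of these means obeys the same bound up to $O(\sqrt{\bar n\iota})$. Adding three times (5) gives $\sum_t(\ell^{i_t}+\ell^{k_t}+\ell^{c_t})\le R$. Finally, $\Delta_t$ is one of these three nonnegative terms. □

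A step can be a mistake merely because a costly trial is likely to follow it. The last lemma accounts for such steps.

**Lemma 5** *With probability at least $1-\delta$, the number of steps with $G_h>\alpha/2$ is $O\big(\iota R/(\alpha(1-\gamma))\big)$.*

Proof. Let $h^\dagger$ be the first step at which $\star\notin J$, or $\infty$ if there is none. Call a step *marked* if it equals $h^\dagger$ or starts a trial before $h^\dagger$. Set $X_h=\Delta_t$ if $h<h^\dagger$ starts trial $t$, set $X_{h^\dagger}=1$, and set $X_h=0$ at unmarked steps. Define
$$W_h=\mathbb E\Big[\sum_{k\ge1}\gamma^kX_{h+k}\,\Big|\,\mathcal F_h\Big].$$
Let $D_h=\ell^\pi(s_h)$ if step $h$ belongs to a trial following $\pi$, and let $D_h=0$ otherwise.

A trial ends after any given step with conditional probability at most $1-\gamma$. Seen from step $h$, the expected discounted number of later steps that immediately follow the end of a trial is thus at most $\sum_{k\ge1}\gamma^k(1-\gamma)\le1$. A trial ends between any two marked steps, so $W_h\le2$.

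For $h<h^\dagger$, split the sum in (1) into four parts.

- The remainder of the current trial contributes at most $D_h$. Indeed, it continues with probability $\gamma$ at each step, so its expected undiscounted sum of gaps equals $D_h$.
- A later trial $t$ that starts before $h^\dagger$ contributes at most $\Delta_t$, discounted to its start, for the same reason.
- The steps from $h^\dagger$ onward contribute at most $1$, discounted to $h^\dagger$.
- Each calm stretch before $h^\dagger$ contributes at most $\alpha/8$, discounted to its start, by property 3. Such a stretch starts at $h$ or just after a trial, so these stretches contribute at most $\alpha/4$ in total.

Therefore
$$G_h\le\alpha/4+D_h+W_h\qquad(h<h^\dagger). \tag{6}$$
It remains to count the steps at which $W_h$ or $D_h$ exceeds $\alpha/8$.

We have $W_h=\gamma\,\mathbb E[X_{h+1}+W_{h+1}\mid\mathcal F_h]$. Also $(4-W)(1-e^{-X})\ge X$ for $W\le2$ and $X\in[0,1]$. Consequently,
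$$\mathbb E\big[(4-W_{h+1})e^{-X_{h+1}}\mid\mathcal F_h\big]\le4-W_h/\gamma\le(4-W_h)\,e^{-(1-\gamma)W_h/4}.$$
So the process
$$(4-W_h)\exp\Big(\tfrac{1-\gamma}4\sum_{k<h}W_k-\sum_{k\le h}X_k\Big)$$
is a nonnegative supermartingale with initial value at most $4$. By Ville's inequality, with probability at least $1-\delta/8$,
$$\sum_hW_h\le\frac4{1-\gamma}\Big(\sum_hX_h+\ln\frac{16}\delta\Big). \tag{7}$$

Next let $H_0=\lceil\ln(8\bar n/\delta)/(1-\gamma)\rceil$. With probability at least $1-\delta/8$, no trial is longer than $H_0$ steps. If $\pi$ is followed from $s_0$, then $\gamma^k\,\mathbb E\,\ell^\pi(s_k)\le\ell^\pi(s_0)$, because gaps are nonnegative. Given the start of trial $t$, the probability that it is still running $k$ steps later and has $D>\alpha/8$ there is thus at most $8\Delta_t/\alpha$.

Let $Z_t$ be the number of such steps among the first $H_0$ steps of trial $t$, divided by $H_0$. Then $Z_t\in[0,1]$ has conditional mean at most $8\Delta_t/\alpha$. Since $e^x\le1+2x$ on $[0,1]$, the exponentials of the partial sums of $Z_t-16\Delta_t/\alpha$ form a supermartingale. With probability at least $1-\delta/8$,
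$$\sum_tZ_t\le\frac{16}\alpha\sum_t\Delta_t+\ln\frac8\delta. \tag{8}$$

On the event of Lemma 4, $h^\dagger=\infty$ and $\sum_hX_h=\sum_t\Delta_t\le R$. By (6), the number of steps with $G_h>\alpha/2$ is then at most $(8/\alpha)\sum_hW_h+H_0\sum_tZ_t$. Now apply (7), (8) and $H_0=O(\iota/(1-\gamma))$. □

Proof. (of Theorem 1) In both parts the policies take $CS\log_2A$ bits.

For (a), the near-ties of a good table take at most $\theta CS$ bits by (2), and Section 3.3 bounds the cost of the index. The perturbation changes each reward by at most $\alpha/4$. It therefore changes the normalized value of every policy, stationary or not, by at most $\alpha/4$. A step with $G_h\le\alpha/2$ in the perturbed task is thus not a mistake in the original task. Since $\bar\tau=0$, Lemma 5 bounds the mistakes by $O(C\iota^2/(\mu\alpha(1-\gamma)))$. Substituting $\mu$ and $\alpha=\epsilon(1-\gamma)$ gives the claim.

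For (b), Lemma 2 shows that each tree has fewer than $4C$ nodes and at most $2C$ leaf entries. It takes $O(C\log C)$ bits. Since $\bar\tau=m\mu=\alpha/16$, Lemma 5 bounds the mistakes by $O(C\iota^2m^2/(\alpha^2(1-\gamma)))$. □

## 5 LOWER BOUNDS

The following bounds hold for all schemes, whatever their running time and whatever library-independent data they store.

**Theorem 2** *Suppose a $b$-bit transfer scheme has per-task sample complexity $\zeta$ for some $\delta\le1/2$.*

*(a) If $\epsilon<1$, $\theta\in(0,1]$, $S>2/\theta$ and $b\le CS(\log_2A-\theta)$, then $\zeta>f_{\theta/2}\,S$. This holds even for libraries of deterministic MDPs with diameter at most $2\lceil\log_2S\rceil$, in which distinct MDPs differ by $1$ in some reward.*

*(b) If $S\ge3$, $\gamma\ge1/2$ and $\epsilon(1-\gamma)\le1/48$, then for absolute constants $c_1,c_2>0$,*
$$\zeta\ge\frac{c_1S}{\epsilon^2(1-\gamma)^3}\Big(A\,2^{-b/(C(S-2))}-c_2\Big).$$

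Proof. Both parts use a family of MDPs $M_\sigma$, where $\sigma$ assigns a correct action to each of $K$ states. Fix a start state. For a given algorithm, let $\Sigma$ be the set of $\sigma$ on which it makes at most $\zeta$ mistakes with probability at least $1/2$. Its message can serve at most $|\Sigma|^C$ of the $A^{CK}$ libraries. Hence some algorithm has
$$|\Sigma|\ge A^K2^{-b/C}. \tag{9}$$

*Part (a).* Take $K=S$ and let the states be the integers modulo $S$. The correct action at $s$ pays $1$ and leads to $s+1$. Every other action pays $0$ and leads to $2s$. Starting from $s$, any state $2^ks+j$ with $0\le j<2^k$ is reachable in at most $2k$ steps, which gives the diameter. Every wrong action is a mistake.

By averaging, we can fix the algorithm's coins so that it takes at most $\zeta$ wrong actions for at least half of the $\sigma\in\Sigma$. For each such $\sigma$, record the pairs $(s,\sigma(s))$ at the states where a wrong action is ever taken.

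This record determines $\sigma$. To see this, simulate the algorithm. At a recorded state the correct action is known, and at any other state it is the action the algorithm takes. After its last wrong action, the algorithm visits every state.

If $\zeta\le f_{\theta/2}S$, then (2) gives $|\Sigma|\le2\cdot2^{\theta S/2}<2^{\theta S}$. This contradicts (9).

*Part (b).* Take $K=S-2$ decision states with reward $0$, a high state with reward $1$, and a low state with reward $0$. Every action at every state stays put with probability $\gamma$. Otherwise the agent *exits*. An exit from the high or low state leads to a uniformly random decision state. An exit from a decision state $s$ under action $a$ leads to the high state with probability $1/2+d\,\mathbf 1(a=\sigma(s))$, and otherwise to the low state. Here $d=12\alpha\le1/4$. From now on, "exit" refers to decision states.

The normalized values of the high and low states differ by $1/(1+\gamma)$. A wrong action therefore has gap $\gamma(1-\gamma)d/(1+\gamma)\ge(1-\gamma)d/3$. For a step $h$ at a decision state, let $\bar h$ be the step at which the current visit exits. Each step exits with probability $1-\gamma$, so (1) gives
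$$G_h\ge\tfrac d3\,\mathbb E\big[\gamma^{\bar h-h}\,\mathbf 1(a_{\bar h}\text{ is wrong})\mid\mathcal F_h\big].$$
Also $\mathbb E[\gamma^{\bar h-h}\mid\mathcal F_h]=1/(1+\gamma)\ge1/2$. If $h$ is not a mistake, it follows that
$$\mathbb E\big[\gamma^{\bar h-h}\,\mathbf 1(a_{\bar h}\text{ is correct})\mid\mathcal F_h\big]\ge1/4. \tag{10}$$

Let $n=\lfloor1/(4d^2)\rfloor$. Call an action *saturated* at $s$ once it has been used for $n$ exits from $s$. Call a visit to $s$, and each of its steps, *early* if $\sigma(s)$ is unsaturated when the visit begins. Early visits contain at most $nK$ correct exits. Summing (10) shows that the expected number of early steps that are not mistakes is at most $4nK/(1-\gamma)$.

Fix $\sigma\in\Sigma$ and put $L=\zeta+32nK/(1-\gamma)$. By Markov's inequality, there are at most $L$ early steps with probability at least $3/8$. The first $\lfloor L\rfloor$ early steps contain at most $8(1-\gamma)L$ exits with probability at least $7/8$. Both events hold with probability at least $1/4$.

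Every decision state is visited infinitely often almost surely, so on these events every $\sigma(s)$ becomes saturated. Let $\rho_s\ge1$ be its rank in the order of saturation at $s$. There are at least $n\rho_s$ early exits from $s$. Hence
$$\sum_s\rho_s\le Ky,\qquad y:=\frac{8(1-\gamma)\zeta}{nK}+256. \tag{11}$$
At most $\binom{\lfloor Ky\rfloor}K\le(ey)^K$ rank vectors satisfy (11).

Draw in advance the outcomes of the first $n$ correct exits at each state. Let $\Lambda_\sigma$ be the product, over these $nK$ outcomes, of $1+2d$ for high and $1-2d$ for low. Its mean in $M_\sigma$ is $(1+4d^2)^{nK}\le e^K$. So, with probability at least $1/8$, both (11) and $\Lambda_\sigma\le8e^K$ hold.

For a rank vector $\rho$, define an environment that does not depend on $\sigma$. Its exits are fair, except that the $\rho_s$-th action to become saturated at $s$ has bias $d$ from then on. Let $\mathbb Q_\rho$ be the law of the algorithm's history in this environment, and $\mathbb P_\sigma$ its law in $M_\sigma$.

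Let $E_{\sigma,\rho}$ be the event that $\sigma$ has rank vector $\rho$ and $\Lambda_\sigma\le8e^K$. This event is decided when the last $\sigma(s)$ becomes saturated. On it, the likelihood ratio of $\mathbb P_\sigma$ to $\mathbb Q_\rho$ up to that time is exactly $\Lambda_\sigma$. For fixed $\rho$, the events for different $\sigma$ are disjoint. Summing over rank vectors that satisfy (11),
$$\frac{|\Sigma|}8\le\sum_\rho\sum_\sigma\mathbb P_\sigma(E_{\sigma,\rho})\le8e^K\sum_\rho\sum_\sigma\mathbb Q_\rho(E_{\sigma,\rho})\le8(e^2y)^K.$$
With (9), this gives $y\ge A2^{-b/(CK)}/(64e^2)$. Solve (11) for $\zeta$, using $n\ge1/(8d^2)$ and $K\ge S/3$. □

Together, Theorems 1(a) and 2(a) locate the threshold.

**Corollary 1** *Fix $C,A\ge2$, $\gamma\in(0,1)$, $\epsilon<1$, $\delta\le1/2$ and $\beta\ge0$. As $S\to\infty$, the best per-task sample complexity of a scheme with $\beta CS$ bits is $O(1)$ if $\beta>\log_2A$, and $\Omega(S)$ if $\beta<\log_2A$.*

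Below the threshold, the factor $SA2^{-\beta}$ in Theorem 2(b) is also attainable. Split the actions evenly into $2^{\lfloor\beta\rfloor}$ groups, and send the group of an optimal action for each state and MDP. This leaves $O(CA2^{-\beta})$ actions at each state. The single-task algorithm of Szita and Szepesvári [2010] has sample complexity linear in the number of state–action pairs, up to logarithms. For fixed $C$, $\epsilon$ and $\gamma$, it therefore makes $SA2^{-\beta}$ mistakes up to logarithmic factors.

## 6 RELATED WORK

The setting and its two phases come from Brunskill and Li [2013]. Later work on finite families of tasks treats generative models [Tirinzoni et al., 2020], adversarial task sequences [Nguyen and Mehta, 2023] and test-time regret [Mutti and Tamar, 2024]. All of these retain the models. The closest algorithm is that of Lattimore et al. [2013], which attains the rate of Theorem 1(b) for $C$ known environments, Markov or not. Eliminating a model by comparing its predictions with rollout returns is their technique. What we add is a way to do so from a message of optimal size.

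Other work transfers a prescribed object, such as policies [Fernández and Veloso, 2006] or initial values [Abel et al., 2018]. Azar et al. [2013] show that a set of policies yields average-reward regret independent of $S$ and $A$. That regret grows with time and does not bound the number of mistakes. Arumugam and Van Roy [2022] apply rate–distortion theory to the model an agent should learn within one task. Chen et al. [2022] prove memory bounds for continual supervised learning. We know of no earlier result on the number of transferred bits needed for a given sample complexity of exploration.

Several tools are borrowed. Lemma 1 combines the threshold argument of the isolation lemma [Mulmuley et al., 1987] with the exponential noise of Kalai and Vempala [2005]. Li et al. [2020] perturb rewards to separate the actions at every state of one MDP. We tolerate a small fraction of near-ties, which keeps the margin independent of $S$. The overlapping splits of Lemma 2 follow the nearest-neighbor structure of Indyk [2001]. The high and low states in Theorem 2(b) are standard in lower bounds for discounted MDPs [Lattimore and Hutter, 2012].

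## 7 CONCLUSIONS

We have shown that the knowledge needed for transfer among $C$ MDPs is, to first order, exactly as large as one deterministic policy for each. Slightly more removes all dependence on the number of states. With slightly less, that dependence stays linear, even for well-separated MDPs of small diameter.

Three questions remain. First, Theorem 1(a) loses a factor $1/(1-\gamma)$ relative to Theorem 1(b), and we do not know whether this is necessary so close to the threshold. Second, its list of tables comes from a probabilistic argument, and an explicit list would be useful. Third, our bounds concern only what phase one passes to phase two. It would be interesting to know whether phase one can itself run with about $CS$ words of memory between tasks.

## A TWO STANDARD RESULTS

Ville's inequality states that a nonnegative supermartingale with initial value at most $z$ ever reaches $z/\delta$ with probability at most $\delta$. We also use the following guarantee.

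**Lemma 6 (Auer et al. [2002]; in this form, Bubeck and Cesa-Bianchi [2012, Section 3.2])** *Consider $n$ rounds of a $C$-armed bandit with gains in $[0,1]$. Each round's gains may depend on the past, but not on the arm drawn in that round. With probability at least $1-\delta$, the total gain of Exp3.P, tuned to $n$, $C$ and $\delta$, is at least that of the best arm minus $5.15\sqrt{nC\ln(C/\delta)}$.*
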